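# The Price of Secure Aggregation: A Short Proof Modulo 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Choquette-Choo, Kairouz and Suresh showed that $\tilde\Theta(\min(n^2\varepsilon^2,d))$ bits per client are necessary and sufficient to estimate the mean of $n$ vectors in $\mathbb R^d$ through secure aggregation with the accuracy of central differential privacy. We give a short, elementary proof of this characterization.

In our protocol, each client sends $\lceil n^2\varepsilon^2\rceil$ random cube roots of unity, which secure aggregation multiplies coordinate by coordinate. Privacy and accuracy both follow from one formula for the mean of the product. The argument needs no concentration inequality, discrete Gaussian, or analysis of modular overflow. It also gives more: the estimator is exactly unbiased, and for $1\le n^2\varepsilon^2\le d$ the optimal cost of unbiased estimation is $\Theta(n^2\varepsilon^2)$, with no logarithmic gap.

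## 1 Introduction

In federated learning, a server trains a model by repeatedly averaging updates held by its clients. Secure aggregation (SecAgg) hides the individual messages and reveals only their sum in a finite group (Bonawitz et al., 2016). If that sum is differentially private (DP), the clients need not trust the server to add noise. How large must the group be for such a protocol to be as accurate as a trusted server?

Chen, Choquette-Choo, Kairouz and Suresh (2022), henceforth CCKS, answered this question for distributed mean estimation (DME) with $n$ vectors in $\mathbb R^d$ of norm at most $c$. The central benchmark is a mean squared error (MSE) of $O(c^2d/(n^2\varepsilon^2))$. Their main result has two halves.

- **Achievability (their Theorem 5.2).** If $n^2\varepsilon^2\le d$, the benchmark is attained under $(\alpha,\alpha\varepsilon^2/2)$-Rényi DP with $O(n^2\varepsilon^2\log n)$ bits per client. For smaller $d$, earlier work attains it with $\tilde O(d)$ bits.
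- **Converse (their Theorem 5.3).** A $b$-bit compressor has worst-case MSE at least $c^22^{-2b/d}$. If it is unbiased and $b<d$, its worst-case MSE is $\Omega(c^2d/b)$.

Their achievability proof combines the sparse Johnson–Lindenstrauss lemma and two further sketching lemmas with the distributed discrete Gaussian (DDG) mechanism. The analysis of DDG in turn treats sums of discrete Gaussians, random rotation, conditional rounding and overflow. Their unbiased converse uses a bound on quantized Fisher information and the Cramér–Rao inequality.

Most of the work in the upper bound goes into making a modular sum imitate a real sum. We use the group structure directly. If the group is written as the cube roots of unity, the mean of the aggregate is the product of the clients' means. This product determines the law of the aggregate, so privacy is a comparison of three probabilities. The product is nonlinear in the data, but a shared random phase cancels every term except the linear one.

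For the converse, we use a volume estimate and a known shrinkage step. Both halves are proved from first principles. They also concern the same class of protocols, since our upper bound is exactly unbiased and our lower bound allows public randomness.

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 give the preliminaries and the model. Section 5 presents the protocol and the bounds, and Section 6 concludes. The proofs are in the appendices. We do not treat the separate result of CCKS on sparse means.

## 2 Related Work

**SecAgg and distributed DP.** DDG is due to Kairouz et al. (2021). The mechanism closest to ours is the Poisson binomial mechanism of Chen, Özgür and Kairouz (2022), which also encodes the input in the parameter of a distribution and is unbiased. It uses a modulus of at least $n$, and its analysis needs Kashin's representation and Rényi bounds for sums of Bernoulli variables. Chen et al. (2023) amplify privacy by letting only some clients contribute to each coordinate, in the central and shuffle models. A similar effect operates here. Our protocol for small $d$ is the standard distributed discrete Laplace mechanism (Goryczka and Xiong, 2017; Balle et al., 2020).

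**Sketching and random projection.** Parity sketches already read a count from the bias of a sum in a group of constant size (Kushilevitz et al., 2000), including under DP (Pagh and Stausholm, 2021). The correlation between a random vector and the sign of its inner product with the input is a standard tool in local DP (Duchi et al., 2013) and one-bit sensing (Plan and Vershynin, 2013). Extracting a coefficient by averaging over a phase is Cauchy's formula. Our contribution is to combine these ideas into an unbiased SecAgg protocol with constant modulus, which we have not seen elsewhere.

**Compression lower bounds.** The volume argument is classical, and CCKS use it for their first bound. Davies et al. (2021) prove a bound of that order with public randomness. Deducing the unbiased bound by shrinkage is due to Safaryan et al. (2020). We apply their step to the average error, so that it covers public randomness too.

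## 3 Preliminaries

### 3.1 Differential Privacy

For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln \mathbb E_Q\big[(P/Q)^\alpha\big].$$
Two datasets are neighbors if they differ in one client's vector. This includes removing a client's data by setting it to zero, as in Kairouz et al. (2021).

We call a mechanism **$\varepsilon$-private** if its output laws on any two neighbors satisfy $D_\alpha\le\alpha\varepsilon^2/2$ for all $\alpha>1$. This is the guarantee in Theorem 5.2 of CCKS. We use one standard fact (Bun and Steinke, 2016), proved in Appendix D.

**Lemma 3.1.** *Let $P_j,Q_j$ be discrete distributions with $e^{-\eta_j}Q_j\le P_j\le e^{\eta_j}Q_j$ for $j\in[m]$. Then*
$$D_\alpha\Big(\prod_jP_j\,\Big\|\,\prod_jQ_j\Big)\le\frac\alpha2\sum_j\eta_j^2 .$$

### 3.2 Random Cube Roots of Unity

We identify $\mathbb Z_3$ with the multiplicative group $\mathbb U=\{u\in\mathbb C:u^3=1\}$. For $a\in\mathbb C$, put
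$$p_a(u)=\frac{1+2\,\mathrm{Re}(\bar u a)}3,\qquad u\in\mathbb U .$$
Since $\sum_u u=\sum_u u^2=0$, we have $\sum_up_a(u)=1$ and $\sum_uu\,p_a(u)=a$. So $p_a$ is a distribution with mean $a$ whenever it is nonnegative.

For $v\in\mathbb U$ we have $p_v(u)=\mathbf 1\{u=v\}$. Taking expectations shows that every $\mathbb U$-valued random variable $V$ satisfies
$$\mathbb P(V=u)=p_{\mathbb EV}(u).\tag{1}$$

## 4 Problem Formulation

Client $i\in[n]$ holds $x_i\in\mathbb R^d$ with Euclidean norm $\|x_i\|\le c$, and the target is $\mu=\frac1n\sum_ix_i$. All parties may use public randomness that is independent of the data. As with the projection matrix of CCKS, it is not charged to the clients.

Each client encodes its vector as a random element of a finite abelian group $\mathcal Z$, at a cost of $b=\log_2|\mathcal Z|$ bits. The server sees only the group sum and the public randomness, from which it computes $\hat\mu$.

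A protocol is $\varepsilon$-private if the sum is $\varepsilon$-private for every value of the public randomness. It is unbiased if $\mathbb E\hat\mu=\mu$ on every dataset. Its MSE is the supremum of $\mathbb E\|\hat\mu-\mu\|^2$ over datasets. By rescaling, we take $c=1$ in all algorithms and proofs.

## 5 Communication Cost of DME with SecAgg

**An unbiased protocol modulo 3.** A standard complex Gaussian vector $g\in\mathbb C^d$ has independent $N(0,I_d/2)$ real and imaginary parts. For $x\in\mathbb R^d$, define
$$z(g,x)=\|x\|\,\frac{g^\top x}{|g^\top x|},$$
with $z(g,x)=0$ if $g^\top x=0$. The transpose involves no conjugation.

> **Algorithm 1: Private DME modulo 3**
>
> **Parameters:** $m=\lceil n^2\varepsilon^2\rceil$, $\quad\gamma=\dfrac{\varepsilon}{2\sqrt m}$, $\quad\kappa=\dfrac{8}{\sqrt\pi\,n\gamma(1-\gamma)^{n-1}}$.
>
> 1. The public randomness consists of independent standard complex Gaussian vectors $g_1,\dots,g_m$.
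> 2. Independently for each $j\in[m]$, client $i$ draws $U_{ij}\in\mathbb U$ from $p_{a_{ij}}$, where
> $$a_{ij}=4^{-1/n}\big(1-\gamma+\gamma\,z(g_j,x_i)\big).$$
> 3. SecAgg over $\mathbb Z_3^m$ reveals $V_j=\prod_iU_{ij}$ for $j\in[m]$.
>
> **Return:** $\hat\mu=\dfrac\kappa m\sum_j\mathrm{Re}(V_j\bar g_j)$.

The factor $4^{-1/n}$ keeps every value of $V_j$ at probability at least $1/6$. One client can move these probabilities by only $O(1/n)$. Each coordinate therefore uses $O(1/n^2)$ of the budget $\varepsilon^2$, which allows about $n^2\varepsilon^2$ coordinates.

**Theorem 5.1.** *For all $n,d\ge1$ and $\varepsilon>0$, Algorithm 1 has the following properties:*

- *it satisfies $(\alpha,\alpha\varepsilon^2/2)$-Rényi DP for every $\alpha>1$;*
- *it is unbiased, with MSE at most $326\,c^2d/(n^2\varepsilon^2)$;*
- *it uses $\lceil n^2\varepsilon^2\rceil\log_23$ bits per client.*

The proof is in Appendix A.

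**Small dimension.** For $d<n^2\varepsilon^2$, CCKS appeal to DDG. Rounding and discrete Laplace noise suffice, as we verify in Appendix C.1.

**Proposition 5.2.** *For all $n,d\ge1$ and $\varepsilon>0$, there is an $\varepsilon$-private protocol with MSE at most $100\,c^2d/(n^2\varepsilon^2)$ that uses $d\log_2(4n\lceil n\varepsilon\rceil)$ bits per client.*

**Lower bounds.** A $b$-bit compressor maps each $v\in\mathbb R^d$ with $\|v\|\le c$ to one of $2^b$ messages, which is decoded to $\hat v\in\mathbb R^d$. Both maps may be randomized.

**Theorem 5.3.** *Suppose that a $b$-bit compressor satisfies $\mathbb E\|\hat v-v\|^2\le\xi$ for all $\|v\|\le c$. Let $s=d/(d+2)\ge1/3$.*

1. *Without public randomness, $\xi\ge c^24^{-b/d}$. With public randomness, $\xi\ge sc^24^{-b/d}$.*
2. *If the compressor is unbiased, then in either case*
$$\xi\ge\frac{sc^2}{4^{b/d}-1}.$$
*In particular, $\xi\ge c^2d/(9b)$ when $b\le d$.*

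The proof is in Appendix B. If all clients hold the same vector $v$, the SecAgg sum is a $b$-bit compression of $v$. This reduction, due to CCKS, gives the following.

**Corollary 5.4.** *A SecAgg protocol with MSE at most $\xi$ has $b\ge\frac d2\log_2\frac{c^2}{3\xi}$, and the factor $3$ can be dropped if it uses no public randomness. If it is unbiased, then*
$$b\ge\frac d2\log_2\Big(1+\frac{c^2}{3\xi}\Big),$$
*which is at least $dc^2/(6\xi)$ when $\xi\ge c^2/3$.*

Now fix a constant $C\ge326$ and take $\xi=Cc^2d/(n^2\varepsilon^2)$. We obtain the full characterization.

- For $1\le n^2\varepsilon^2\le 12Cd$, the optimal cost of an unbiased $\varepsilon$-private protocol is $\Theta(n^2\varepsilon^2)$, by Theorem 5.1 and Corollary 5.4.
- For $n^2\varepsilon^2>12Cd$, every protocol needs at least $d$ bits, and $\tilde O(d)$ bits suffice by Proposition 5.2. Here $\tilde O$ hides a logarithm in $n$ and $\varepsilon$.

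**The sketching algorithm.** CCKS phrase their Theorem 5.2 for one particular algorithm. The characterization above does not depend on it, but that statement also has a short proof.

Let $S\in\mathbb R^{m\times d}$ consist of $t$ blocks of $w=m/t$ rows. Independently for each block and column, one uniformly chosen entry equals $\pm1/\sqrt t$ with a uniform sign, and the other entries are zero.

**Proposition 5.5.** *Let $n^2\varepsilon^2\le d$, $m=\Theta(n^2\varepsilon^2)$ and $t=\Omega(\log 2d)$. Clip each $Sx_i$ to norm $1.1c$. On the clipped vectors, run any $\varepsilon$-private protocol with MSE $O(c^2m/(n^2\varepsilon^2))$, and call its output $\hat y$. The protocol that returns $S^\top\hat y$ is $\varepsilon$-private, has the same communication cost, and has MSE $O(c^2d/(n^2\varepsilon^2))$.*

The proof is in Appendix C.2. Proposition 5.2 supplies one such inner protocol. The algorithm of CCKS is defined by using DDG instead, which meets the hypothesis with
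$$O\Big(m\log\big(n+\sqrt{n^3\varepsilon^2/m}+\sqrt m/\varepsilon\big)\Big)=O(n^2\varepsilon^2\log n)$$
bits (Kairouz et al., 2021, Theorem 2, with $\varepsilon$ halved to allow replacement). This gives their Theorem 5.2 as stated.

**Remark 5.6.** Algorithm 1 can tolerate colluding clients. Replace $4^{-1/n}$ by $16^{-1/n}$ and $\kappa$ by $4\kappa$. The privacy proof then applies to the aggregate of any set of at least $n/2$ clients, even if all other messages are revealed. The MSE bound grows by a factor of $16$.

## 6 Conclusion

Three symbols per coordinate suffice for unbiased private mean estimation at the central error rate. This gives a short proof of the CCKS characterization and closes its logarithmic gap when $n^2\varepsilon^2\le d$.

We have not optimized constants or computation. The dense projections take $O(md)$ operations per client, which is more than a sparse sketch needs. It would be useful to have a fast version that keeps both exact unbiasedness and a constant modulus.

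## A Proof of Theorem 5.1

We have $\gamma\le1/(2n)$ and $|z(g,x_i)|\le1$. Since $\mathrm{Re}\,u\ge-1/2$ on $\mathbb U$,
$$3p_{a_{ij}}(u)\ge1-4^{-1/n}\big((1-\gamma)+2\gamma\big)\ge1-4^{-1/n}e^{\gamma}\ge0 .$$
So Step 2 is well defined. The communication cost is $m\log_23$.

Fix a coordinate $j$, drop that index, and write $z_i=z(g,x_i)$. The clients act independently given $g$, so
$$A:=\mathbb E[V\mid g]=\frac14\prod_{i=1}^n(1-\gamma+\gamma z_i).\tag{2}$$

**Privacy.** Each factor in the product has modulus at most $1$. Changing one client's vector changes one factor by at most $2\gamma$. Hence the values $A,A'$ for neighboring datasets satisfy $|A|,|A'|\le1/4$ and $|A-A'|\le\gamma/2$.

By (1), the two laws of $V$ given $g$ are $p_A$ and $p_{A'}$. Both are at least $1/6$ everywhere, and they differ by at most $\gamma/3$. Their ratio, in either order, is therefore at most $1+2\gamma\le e^{2\gamma}$. The $m$ coordinates are independent given the public randomness, so Lemma 3.1 gives
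$$D_\alpha\le\frac\alpha2\,m(2\gamma)^2=\frac{\alpha\varepsilon^2}2 .$$

**Unbiasedness.** Expanding (2),
$$\mathbb E[V\bar g]=\frac14\sum_{I\subseteq[n]}\gamma^{|I|}(1-\gamma)^{n-|I|}\;\mathbb E\Big[\bar g\prod_{i\in I}z_i\Big].$$
For any complex $\theta$ with $|\theta|=1$, the vector $\theta g$ has the same law as $g$. Substituting it multiplies the expectation indexed by $I$ by $\theta^{|I|-1}$. So that expectation vanishes unless $|I|=1$.

For $x_i\ne0$, put $v=x_i/\|x_i\|$ and $\zeta=g^\top v$. Then $\zeta$ is a standard complex Gaussian, and $g-\zeta v$ is centered and independent of $\zeta$. As $z_i=\|x_i\|\zeta/|\zeta|$, we get
$$\mathbb E[\bar gz_i]=x_i\,\mathbb E|\zeta|=\frac{\sqrt\pi}2x_i .$$
This also holds for $x_i=0$. Thus
$$\mathbb E[V\bar g]=\frac{\sqrt\pi}8\,n\gamma(1-\gamma)^{n-1}\mu=\frac\mu\kappa ,$$
and $\mathbb E\hat\mu=\mu$.

**Error.** The estimator averages $m$ independent copies of $\kappa\,\mathrm{Re}(V\bar g)$. Each has mean $\mu$ and second moment at most $\kappa^2\mathbb E\|g\|^2=\kappa^2d$. Since $(1-\gamma)^{n-1}\ge1-n\gamma\ge1/2$,
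$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{\kappa^2d}m\le\frac{256\,d}{\pi n^2\gamma^2m}=\frac{1024}\pi\cdot\frac d{n^2\varepsilon^2}\le\frac{326\,d}{n^2\varepsilon^2}.\qquad\blacksquare$$

## B Proof of Theorem 5.3

Averaging over the decoder's private randomness preserves the mean and does not increase the error. So we may assume that, for each value of the public randomness, $\hat v$ lies in a set $\mathcal C$ of at most $2^b$ points.

Let the input $X$ be uniform in the unit ball, so that $\mathbb E\|X\|^2=s$. Put $\tau=4^{-b/d}$. Comparing volumes gives, for every $r\ge0$,
$$\mathbb P\big(\mathrm{dist}(X,\mathcal C)^2\le r\big)\le2^br^{d/2}=(r/\tau)^{d/2}.\tag{3}$$

Without public randomness, $\mathcal C$ is fixed, and every point of the ball is within $\sqrt\xi$ of it. Taking $r=\xi$ gives $\xi\ge\tau$. In general, integrating (3) gives
$$\mathbb E\|\hat v-X\|^2\ge\int_0^\tau\big(1-(r/\tau)^{d/2}\big)\,dr=s\tau.\tag{4}$$
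This proves part 1.

If $\hat v$ is unbiased, apply (4) to the decoder $\lambda\hat v$ with $\lambda=s/(s+\xi)$. The cross term vanishes, so
$$s\tau\le\mathbb E\|\lambda(\hat v-X)-(1-\lambda)X\|^2\le\lambda^2\xi+(1-\lambda)^2s=\frac{s\xi}{s+\xi}.$$
Rearranging gives $\xi\ge s/(4^{b/d}-1)$. The last claim follows from $s\ge1/3$ and the inequality $4^y-1\le3y$ on $[0,1]$. $\blacksquare$

## C Proof of Propositions

### C.1 Proof of Proposition 5.2

Let $K=\lceil n\varepsilon\rceil$, $M=4nK$, $\lambda=\varepsilon/(2K)$ and $q=e^{-\lambda}$. Client $i$ rounds each coordinate of $Kx_i$ toward zero, obtaining $y_i\in\mathbb Z^d$ with $\|y_i\|\le K$. To each coordinate it adds the difference of two independent negative binomial variables with generating function $r\mapsto\big(\frac{1-q}{1-qr}\big)^{1/n}$. It sends the result modulo $M$.

A sum of $n$ such negative binomial variables is geometric. So the server sees $T+N$ modulo $M$, where $T=\sum_iy_i$ and the coordinates of $N$ are independent, with
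$$\mathbb P(N_k=\ell)\propto e^{-\lambda|\ell|},\qquad \mathbb EN_k^2=\frac1{2\sinh^2(\lambda/2)}\le\frac2{\lambda^2}.$$

**Privacy.** Changing one client's vector shifts $T$ by some $\Delta$ with $\|\Delta\|\le2K$. This changes the probabilities in coordinate $k$ by a factor of at most $e^{\lambda|\Delta_k|}$, both before and after reduction modulo $M$. Lemma 3.1 gives $D_\alpha\le\alpha\lambda^2\|\Delta\|^2/2\le\alpha\varepsilon^2/2$.

**Error.** The server takes the representative $W\in(-M/2,M/2]^d$ of the sum and returns $W/(nK)$. Note that $|T_k|\le M/4$. If $|N_k|<M/4$, then $W_k-T_k=N_k$. Otherwise $|W_k-T_k|\le3M/4\le3|N_k|$. Including the rounding error, the root mean squared error in each coordinate is at most
$$\frac{3\sqrt2}{\lambda nK}+\frac1K\le\frac{6\sqrt2+1}{n\varepsilon}<\frac{10}{n\varepsilon}.\qquad\blacksquare$$

### C.2 Proof of Proposition 5.5

Privacy and communication are inherited from the inner protocol for each fixed $S$. The clipped vectors have a mean of norm at most $1.1$, and the inner MSE is $O(1)$. Hence $\mathbb E[\|\hat y\|^2\mid S]=O(1)$, and
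$$\mathbb E\|S^\top\hat y-\mu\|^2=O\big(\mathbb E\|S\|_{\rm op}^2+1\big).$$
Since $m=O(d)$, it suffices to show that $\mathbb E\|S\|_{\rm op}^2=O(d/m)$. We follow the moment comparison of Bandeira and van Handel (2016).

Let $F=\sqrt t\,S$ and $D=t+\lceil d/w\rceil$. Let $B$ be a $2D\times2D$ matrix of independent uniform signs. Expand $\mathbb E\,\mathrm{tr}(FF^\top)^t$ and $\mathbb E\,\mathrm{tr}(BB^\top)^t$ over closed walks that alternate between rows and columns. Group the walks into patterns up to relabeling of rows and of columns. In both sums, a pattern contributes only if it uses each entry an even number of times.

Such a pattern has $r\le t$ rows and $k\le t$ columns. Being connected, it uses $\ell\ge r+k-1$ distinct entries. Any $\ell$ distinct entries of $F$ are all nonzero with probability at most $w^{-\ell}$. So the pattern contributes at most
$$m^rd^kw^{1-r-k}=w\,t^r(d/w)^k\le wD^{r+k}$$
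for $F$. It contributes at least $D^{r+k}$ for $B$, since each new row or column has at least $2D-t\ge D$ available labels. Therefore
$$\mathbb E\|F\|_{\rm op}^{2t}\le w\,\mathbb E\,\mathrm{tr}(BB^\top)^t\le2wD\;\mathbb E\|B\|_{\rm op}^{2t}.$$

The textbook bound for dense sign matrices states that $\mathbb P\big(\|B\|_{\rm op}>C_1(\sqrt D+u)\big)\le2e^{-u^2}$ for all $u>0$, with $C_1$ an absolute constant (Vershynin, 2018, Theorem 4.4.5). Integrating gives $(\mathbb E\|B\|_{\rm op}^{2t})^{1/t}=O(D+t)=O(D)$. By Jensen's inequality,
$$\mathbb E\|S\|_{\rm op}^2\le(2wD)^{1/t}\,O(D/t)=O(d/m),$$
because $wD=O(d)$, $t=\Omega(\log2d)$ and $D/t\le2+d/m$. $\blacksquare$

## D Proof of Lemma 3.1

Rényi divergence is additive over products, so it suffices to treat one pair $P,Q$ with $L=\ln(P/Q)\in[-\eta,\eta]$. Let $\psi(\alpha)=\ln\mathbb E_Qe^{\alpha L}$. Then $\psi(0)=\psi(1)=0$. Also $\psi''\le\eta^2$, because $\psi''(\alpha)$ is the variance of $L$ under the law proportional to $e^{\alpha L}Q$.

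The function $\eta^2\alpha(\alpha-1)/2-\psi(\alpha)$ is thus convex and vanishes at $0$ and $1$, so it is nonnegative for $\alpha>1$. Dividing by $\alpha-1$ gives $D_\alpha(P\|Q)\le\alpha\eta^2/2$. $\blacksquare$
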